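\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Memory and Capacity of Hadamard Graph Embeddings with Heavy-Tailed Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph can be stored in $d$ numbers by summing Hadamard products of random vertex codes. With Rademacher codes, edge composition works for about $\sqrt d$ edges. We show that heavy-tailed codes raise this capacity polynomially, and we prove matching lower bounds for every decoder that sees only the embedding and the two queried codes. On graphs with one composable pair of edges, we determine the capacity up to constants for every tail index $\alpha$. It is $d^{2/3}/\log d$ for Cauchy codes, and it returns to $\sqrt d$ exactly at $\alpha=4$. Over all graphs of bounded degree, it is $d^{(1+\alpha)/(1+3\alpha)+o(1)}$ for $\alpha<1$ and at most $d^{1/2+o(1)}$ for $\alpha\ge1$.
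\end{abstract}

\section{Intro}

Qiu \cite{Q1,Q2} compared bind-and-sum graph embeddings by asking how many edges they can hold before edge composition fails. His test graph has one pair of composable edges and many unrelated edges. With $D$ stored numbers, his analysis gives a capacity of $D^{1/2}$ for the Hadamard product with Rademacher codes, and $D^{3/4}$ for the tensor product with spherical codes. He sets aside continuous codes such as Cauchy codes, because unbinding them requires division and the resulting noise has no moments. He also argues that the permuted Hadamard product, which is needed for directed edges, has no multilinear composition rule.

We ask how far the Hadamard capacity can be improved if any decoder is allowed. For Rademacher codes it cannot be improved. For heavy-tailed codes it can, and division is the operation that does it. A single very large entry in the code of $v$ lifts both $u\to v$ and $v\to w$ above the noise, and dividing the embedding by a shift of itself cancels that entry. We analyze this rule, which takes $O(d)$ operations, and prove that no decoder has a better exponent in the ranges where we use it. The capacity exceeds the tensor product's $D^{3/4}$ on the test graph when the tail index $\alpha$ is below $1/2$, and on all bounded-degree graphs when it is below $1/5$. Its exponent tends to $1$ as $\alpha\to0$.

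Earlier capacity analyses in hyperdimensional computing concern light-tailed codes and mostly linear readouts \cite{FKS,TDR,CUY}. The closest result, due to Clarkson, Ubaru and Yang \cite{CUY}, intersects two bundles of $k$ sign vectors in dimension $O(k^2)$, which is Qiu's scaling. Heavy tails are familiar in sketching \cite{Indyk}. In particular, Li and Zhang \cite{LZ} recover sparse vectors from ratios of stable measurements with a small index, and the use of ratios is their idea. Their measurement matrix has independent entries and is known to the decoder. Here the edge codes are products, and the code of the middle vertex is unknown. The idea of using shared randomness to make two summaries select the same item comes from min-wise hashing and coordinated sampling \cite{Broder,DFLM}. Our lower bounds follow the Hellinger approach to sparse mixtures \cite{CW}. To our knowledge, the dependence of the composition capacity on the tail index is new.

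\section{Notation and Terminology}

Each vertex receives an independent random code in $\mathbb R^d$ with iid entries, and we use the same letter for a vertex and its code. Let $P$ be the cyclic shift. A directed graph $\boldsymbol G$ with edge set $\boldsymbol E$ has the embedding
\[
G=\sum_{(a,b)\in\boldsymbol E}Pa\odot b,\qquad G_i=\sum_{(a,b)\in\boldsymbol E}a_{i+1}b_i .
\]
A \emph{query} is an ordered pair $(u,w)$ of vertices, which need not meet any edge. It is \emph{positive} if $\boldsymbol G$ has a walk $u\to v\to w$, and \emph{negative} otherwise. A \emph{decoder} is any measurable function of $G$ and the codes $u,w$. Like Qiu's composition followed by an edge query, it does not read the other vertex codes.

For a family $\mathcal F$ of graphs, let $d(\mathcal F)$ be the least dimension in which some decoder answers each query on each graph of $\mathcal F$ correctly with probability at least $2/3$. We study two families of graphs with at most $k$ edges:
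\begin{itemize}
\item $\mathcal T_k$ consists of the vertex-disjoint unions of single edges and at most one path $a\to b\to c$. It contains Qiu's test graph.
\item $\mathcal B_{k,L}$ consists of all graphs with in-degrees and out-degrees at most $L$, where $L\ge2$ is fixed.
\end{itemize}
The \emph{capacity} is the largest $k$ that a given dimension supports.

We write $\jp x=\max(1,|x|)$ and $K=k\log k$, and $\phi_W$ is the centered normal density of variance $W$. Throughout, $k$ is large. Constants in $\lesssim$ and $\asymp$ may depend on the law of a code entry, on $L$ and on fixed exponents. We use hypercontractivity in the following form \cite{OD}: a polynomial $\xi$ of degree $j$ in independent Gaussians, or in independent signs, satisfies $\|\xi\|_r\le(r-1)^{j/2}\|\xi\|_2$ for $r\ge2$.

\section{Random Codes}

\subsection{Heavy-Tailed Codes}

Fix $\alpha>0$ and put $\beta=1+\alpha$. An \emph{$\alpha$-code} has entries distributed as $\sigma\gamma$. Here $\gamma$ is standard normal, and the \emph{scale} $\sigma>0$ is independent of $\gamma$ and satisfies
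\[
\Pr(\sigma>t)\asymp t^{-\alpha}\quad(t\ge1),\qquad \E\sigma^{-1}<\infty .
\]
Examples are Student's law with $\alpha$ degrees of freedom and, for $\alpha<2$, the symmetric $\alpha$-stable law. At $\alpha=1$ both give Cauchy codes. Define $m(t)$ and the noise level $s$ by
\[
\begin{array}{c|ccc}
 & \alpha<2 & \alpha=2 & \alpha>2\\ \hline
m(t) & t^{-\alpha}\log(et) & t^{-2}\log^2(et) & t^{-2}\\
s & K^{1/\alpha} & \sqrt k\log k & \sqrt k
\end{array}
\]
Then $m(s)\asymp1/k$. With $\eta=\min(\alpha,2)/2$, we also have $m(t')\lesssim(t/t')^\eta m(t)$ for $1\le t\le t'$.

\begin{theorem}[Code Properties]\label{code}
Let $\xi,\xi'$ be independent, with absolute values whose tails are $\asymp t^{-\alpha}$ for $t\ge1$. For $t\ge1$ and fixed $r>\alpha$:
\begin{enumerate}
\item $\E\min(1,|\xi|/t)^r\asymp t^{-\alpha}$.
\item Each of $\E\min(1,|\xi|/t)^\alpha$, $\Pr(|\xi\xi'|>t)$ and $\E\min(1,|\xi\xi'|/t)^r$ is $\asymp t^{-\alpha}\log(et)$.
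\item $\E\min(1,|\xi\xi'|/t)^2\asymp m(t)$.
\end{enumerate}
Moreover, an entry of an $\alpha$-code has a density $g(x)\asymp\jp x^{-\beta}$.
\end{theorem}

\begin{proof}
Conditioning on $\xi$ gives $\Pr(|\xi\xi'|>t)\asymp\E\min(1,|\xi|/t)^\alpha$. The three claims then follow by integrating tails. The density $g=\E\phi_{\sigma^2}$ decreases in $|x|$, and it is bounded because $\E\sigma^{-1}<\infty$. For $x\ge1$, the upper bound follows from $\phi_{\sigma^2}(x)\lesssim x^{-1}\min(1,\sigma/x)^\beta$. The lower bound follows from $\Pr(x<\sigma\le Cx)\gtrsim x^{-\alpha}$, which holds for a large constant $C$.
\end{proof}

\subsection{Superposition Noise}

Let $Z=s^{-1}\sum_{j=1}^k\xi_j\xi_j'$, where the factors are independent code entries. This is one coordinate of the normalized noise from $k$ unrelated edges. Let $f$ be its density, and put
\[
f_h=f(\cdot-h),\quad \delta_h=f_h-f,\quad \lambda=\frac K{s^\alpha}\le1,\quad
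\rho(x)=\jp x^{-\beta}\Big(1+\frac{\log\jp x}{\log k}\Big).
\]
The function $\rho$ decreases in $|x|$. Uniformly in $k$, it has bounded integral and satisfies $\rho(x/2)\lesssim\rho(x)$. Hence
\begin{equation}\label{rho}
\rho*\rho\lesssim\rho,\qquad \frac1{\rho(x+y)}\lesssim\frac1{\rho(x)}+\frac1{\rho(y)} .
\end{equation}

\begin{theorem}[Noise Properties]\label{noise}
The density $f$ is even and decreases in $|x|$. In addition:
\begin{enumerate}
\item For fixed $N\ge\alpha$ and all $x\ge1$, $\Pr(|Z|>x)\lesssim\lambda x\rho(x)+x^{-N}$. This remains true if some terms of $Z$ are omitted.
\item $\lambda\rho\lesssim f\lesssim\rho$ and $f(2)\gtrsim1$.
\item $\int\delta_h^2/f\lesssim h^2$ for $|h|\le1$.
\item $f_h\lesssim f*f$ for $|h|\le1$. If $\xi$ is symmetric and $\Pr(|\xi|\le1)\gtrsim1$, then $\E f_\xi\gtrsim f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau_j$ be $|\xi_j|$ times the scale of $\xi_j'$, and let $W=s^{-2}\sum_j\tau_j^2$. Then $f=\E\phi_W$, which gives symmetry and monotonicity. By Theorem \ref{code}, $k\Pr(\tau_1>sx)\asymp\lambda x\rho(x)$ for $x\ge1$.

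\emph{Claim 1.} Fix an integer $n\ge N/\eta$. If $W>nx^2$ and no $\tau_j$ exceeds $sx$, then $S=\sum_j\min(1,\tau_j/(sx))^2$ exceeds $n$. We have $\E S\asymp km(sx)\lesssim x^{-\eta}$, so Chernoff's bound gives $\Pr(S>n)\le(e\E S/n)^n\lesssim x^{-N}$. Thus $\Pr(\sqrt W>x)\lesssim\lambda x\rho(x)+x^{-N}$. Now integrate this tail in $\Pr(|Z|>x)\lesssim\E\min(1,\sqrt W/x)^{N+1}$. Omitting terms only decreases $W$.

\emph{Small values of $W$.} For $1\le y\le s^2$,
\[
\E e^{-yW}\le\exp\big(-ck\,m(s/\sqrt y)\big)\le\exp(-c'y^{\eta/2}).
\]
For $y>s^2$ we have $\E e^{-y\tau_1^2/s^2}\le\min(1-c,Cs/\sqrt y)$, because $\tau_1$ has a bounded density. In that range $\E e^{-yW}\le(1-c)^{k-6}(Cs/\sqrt y)^6\lesssim y^{-3}$. Therefore
\[
\E W^{-2}=\int_0^\infty y\,\E e^{-yW}dy\lesssim1 .
\]
There is also a constant $c_0>0$ with $\Pr(W<c_0)\lesssim\lambda$. For $\alpha<2$ this is trivial, as $\lambda=1$. For $\alpha\ge2$, taking $y=\sqrt k$ above gives $\E e^{-\sqrt kW}\le e^{-c\sqrt k}$, and Markov's inequality applies.

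\emph{Claim 2.} We have $f(0)\lesssim\E W^{-1/2}\lesssim1$ and $f(x)\le(2/x)\Pr(Z>x/2)$. Claim 1 then gives $f\lesssim\rho$. Since $W\asymp1$ with probability at least $1/2$, we get $f(2)\gtrsim1$. For $x\ge1$ and a large constant $C$, consider the $k$ disjoint events
\[
Csx<\tau_j\le C^2sx,\qquad \sum_{i\ne j}\tau_i^2\le C^2s^2 .
\]
Each has probability $\gtrsim\lambda x\rho(x)/k$, and on each $\phi_W(x)\gtrsim1/x$. Hence $f(x)\gtrsim\lambda\rho(x)$.

\emph{Claim 3.} Split $f$ according to whether $W\ge c_0$. By Cauchy--Schwarz, the part $W\ge c_0$ contributes at most a constant times $\E[e^{h^2/W}-1;W\ge c_0]\lesssim h^2$. When $W<c_0$ we have $|\phi_W'|\lesssim\rho/W$. So the other part of $\delta_h$ is bounded by a constant times $|h|\rho\,\E[W^{-1};W<c_0]\lesssim|h|\rho\sqrt\lambda$. Since $f\gtrsim\lambda\rho$, it also contributes $O(h^2)$.

\emph{Claim 4.} For $x\ge2$, monotonicity gives $(f*f)(x)\ge f(2)f(x-1)$ and $\E f_\xi(x)\ge\Pr(0\le\xi\le1)f(x)$. For $0\le x\le2$, both left sides are $\gtrsim1$ and $f\lesssim1$. Negative $x$ follows by symmetry.
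\end{proof}

\section{Composition by Division}\label{division}

Cut the coordinates into $\lfloor d/3\rfloor$ disjoint blocks $\{i-1,i,i+1\}$. In one block, write $x_a=a_{i+1}$, $y_a=a_i$ and $z_a=a_{i-1}$ for each vertex $a$. These entries are all independent, and
\[
X:=G_i=\sum_{(a,b)\in\boldsymbol E}x_ay_b,\qquad Y:=G_{i-1}=\sum_{(b,c)\in\boldsymbol E}y_bz_c .
\]
Different blocks are iid. If the terms $x_uy_v$ and $y_vz_w$ dominate these sums, then $X/Y$ is close to $x_u/z_w$. This suggests the following rule, with parameters $T$, $A$ and $\eps\le1/4$.

\emph{Composition.} In each block, record $Q=X/Y$ if $|X|,|Y|>T$, and $Q=0$ otherwise. This step uses neither the query nor any vertex code.

\emph{Edge query.} Count the \emph{hits}, which are the blocks with $|x_u|,|z_w|>A$ and $|Qz_w/x_u-1|\le\eps$.

Suppose that a block is a hit with probability at least $\pi$ for positive queries and at most $\pi/2$ for negative ones. Answer yes when the fraction of hits exceeds $3\pi/4$. By Chernoff's bound the error probability is at most $e^{-c\pi d}$. So $d=O(1/\pi)$ suffices, and $d=O(\pi^{-1}\log n)$ answers $n\ge2$ given queries at once.

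The next bound controls false hits in any graph. Let $\Pr_\sigma$ and $\|\cdot\|_\sigma$ denote probability and the $L^2$ norm conditional on the scales of all entries.

\begin{theorem}[False Hits]\label{false}
Fix $0<\theta<1$ and let $(u,w)$ be negative. Let $\xi_1,\dots,\xi_n$, with $n\le3$, be polynomials of degree at most two in the entries of a block. For all $t_j>0$,
\[
\Pr\nolimits_\sigma\big(\text{hit, and }|\xi_j|>t_j\text{ for all }j\big)\lesssim\eps^\theta\prod_j\min(1,\|\xi_j\|_\sigma/t_j)^\beta .
\]
\end{theorem}

\begin{proof}
We may assume that $\boldsymbol E$ is nonempty. Condition on the scales, so that all entries are Gaussian. A hit implies $|F|\le\eps|x_uY|$, where $F=z_wX-x_uY$. A monomial common to $z_wX$ and $x_uY$ would give a walk $u\to b\to w$. There is none, so $\|F\|_\sigma\ge\|x_uY\|_\sigma$.

Take $\theta<\theta'<1$. For a centered Gaussian vector $\zeta\ne0$, the ratio $|\zeta|^2/\E|\zeta|^2$ is a convex combination of squared standard normals. Jensen's inequality gives
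\[
\E|\zeta|^{-\theta'}\le\E|\gamma|^{-\theta'}\,(\E|\zeta|^2)^{-\theta'/2}.
\]
The form $F$ is linear in each of $x$, $y$ and $z$. Applying this inequality to them in turn gives $\E|F|^{-\theta'}\lesssim\|F\|_\sigma^{-\theta'}$.

Bound the indicator of a hit by $\eps^\theta|F|^{-\theta}|x_uY|^\theta$. Apply H\"older's inequality with exponent $\theta'/\theta$ for $|F|^{-\theta}$, and with exponent $r=4/(1-\theta/\theta')$ for $|x_uY|^\theta$ and each event $|\xi_j|>t_j$. By hypercontractivity, the first two norms have a bounded product. By Markov's inequality at the power $r\beta$ and hypercontractivity, $\Pr_\sigma(|\xi_j|>t_j)^{1/r}\lesssim\min(1,\|\xi_j\|_\sigma/t_j)^\beta$.
\end{proof}

\section{Lower Bound Overview}\label{overview}

For an integrable function $\nu$ and $q\ge0$, define
\[
\Delta(\nu\mid q)=\int\frac{\nu^2}{q+|\nu|}.
\]
This is at most $\int|\nu|$ and at most $\int\nu^2/q$. The integrand is jointly convex and homogeneous of degree one. So $\Delta$ does not increase when we average pairs $(\nu,q)$ or convolve both with a probability density, and $\Delta(\nu+\nu'\mid q)\le2\Delta(\nu\mid q)+2\Delta(\nu'\mid q)$. The integrand is also decreasing and $1$-Lipschitz in $q$. Hence, for $C\ge1$ and $e\ge0$,
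\begin{equation}\label{dom}
q'\le Cq+e\quad\Longrightarrow\quad\Delta(\nu\mid q)\le C\Delta(\nu\mid q')+C\textstyle\int e .
\end{equation}
For probability densities, $\Delta(p-q\mid q)\asymp H^2(p,q):=\int(\sqrt p-\sqrt q)^2$.

Each lower bound compares a graph in which $(u,w)$ is positive with one in which it is negative. These graphs will have $O(k)$ edges, and rescaling $k$ affects only constants. We divide the edges into two classes and give the decoder their separate embeddings $G'$ and $G''$, which can only help it. Its data are then the $d$ tuples
\[
(u_{i+1},\ w_{i-1},\ G_i'/s,\ G''_{i-1}/s).
\]
In our examples each code entry occurs in just one tuple, so the tuples are iid. Within a tuple we drop the indices, and vertex letters denote scalar entries. Let $p$ and $q$ be the densities of the last two components given $(u,w)$, for the positive and the negative graph. Total variation is at most $H$, and $H^2$ is subadditive over products. A successful decoder therefore needs
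\begin{equation}\label{lb}
d\gtrsim1\big/\E\,\Delta(p-q\mid q).
\end{equation}
After reindexing, the same tuples arise for any permutation $P$. So all our lower bounds also hold for the unpermuted Hadamard product.

The basic comparison is between one shared middle vertex and two separate ones. For real $a,b$ and a code entry $v$, put
\[
p_{ab}=\E_v[f_{av}\otimes f_{bv}],\qquad q_{ab}=\E_vf_{av}\otimes\E_vf_{bv}.
\]
Let $\kappa_{ab}=\E_v[\delta_{av}\otimes\delta_{bv};\,|av|,|bv|>1]$ if $|a|,|b|\le1$, and $\kappa_{ab}=0$ otherwise. This term describes the event that both edges rise above the noise. We now show that everything else contributes only $O(k^{-2})$.

\begin{theorem}[Reduction to Large Entries]\label{reduce}
Let $sa$ and $sb$ be independent, each a code entry or a sum of two independent entries. Then
\[
\E\,\Delta(p_{ab}-q_{ab}-\kappa_{ab}\mid q_{ab})\lesssim k^{-2}.
\]
\end{theorem}

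\begin{proof}
Put $\ell(a)=\E_v\min(1,|av|)^2+\lambda^{-1}\min(1,|a|)^\alpha$. Theorem \ref{code} gives $\E\ell(a)\lesssim1/k$. It suffices to bound $\Delta$ by $O(\ell(a)\ell(b))$ for fixed $a,b$, and we may assume $|b|\le|a|$.

If $|a|>1$, then $\ell(a)\ge1$ and $\kappa_{ab}=0$. By convexity, both $p_{ab}$ and $q_{ab}$ have squared Hellinger distance at most $\E_vH^2(f_{bv},f)$ from $\E_vf_{av}\otimes f$. This is $O(\ell(b))$ by Theorem \ref{noise}(3).

Now let $|a|\le1$. Theorem \ref{noise}(4) gives $q_{ab}\gtrsim f\otimes f$. Write $\|\nu\|^2$ for $\int\nu^2/f$ in one variable and for $\int\nu^2/(f\otimes f)$ in two. By Theorem \ref{noise}(2) and \eqref{rho},
\begin{equation}\label{gamma}
\Gamma(h,h'):=\int\frac{\delta_h\delta_{h'}}f=\int\frac{f_hf_{h'}}f-1,\qquad
|\Gamma(h,h')|\lesssim\frac1\lambda\Big(1+\frac{\rho(h-h')}{\rho(h')}\Big).
\end{equation}
On $|h'|>1$, the density of $av$ is $\lesssim|a|^\alpha\rho(h')$. Hence, for every $h$,
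\begin{equation}\label{row}
\E_v\big[|\Gamma(h,av)|;\,|av|>1\big]\lesssim|a|^\alpha/\lambda .
\end{equation}
Let $I\subseteq\{v:|av|>1\}$, and let $v'$ be an independent copy of $v$. Using $2|\Gamma(h,h')|\le\|\delta_h\|^2+\|\delta_{h'}\|^2$ and \eqref{row}, we get
\begin{equation}\label{schur}
\begin{split}
\big\|\E_v[\delta_{av}\otimes\delta_{bv};I]\big\|^2
&=\E\big[\Gamma(av,av')\Gamma(bv,bv');\,v,v'\in I\big]\\
&\lesssim\lambda^{-1}|a|^\alpha\,\E_v\big[\|\delta_{bv}\|^2;I\big].
\end{split}
\end{equation}
The function $p_{ab}-q_{ab}-\kappa_{ab}$ equals
\[
\E_v[\delta_{av}\otimes\delta_{bv};|av|\le1]+\E_v[\delta_{av}\otimes\delta_{bv};|bv|\le1<|av|]-\E_v\delta_{av}\otimes\E_v\delta_{bv}.
\]
The first term has squared norm $O(\ell(a)\ell(b))$ by Theorem \ref{noise}(3) and Cauchy--Schwarz. So does the second, by \eqref{schur} and Theorem \ref{noise}(3). For the third, split at $|av|=1$ and use Theorem \ref{noise}(3) and \eqref{row}. This gives $\|\E_v\delta_{av}\|^2\lesssim\ell(a)$, and likewise for $b$.
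\end{proof}

\section{Edge Composition: One Composable Pair}

The lower bounds of this section use the following two graphs. The first class consists of $u\to v$ and $k$ unrelated edges. The second class consists of $k$ more unrelated edges, together with $v\to w$ in the positive graph and $v'\to w$ in the negative graph.

\subsection{Rademacher Codes}

We first check that Qiu's estimate for Rademacher codes holds for all decoders.

\begin{theorem}[Rademacher Capacity]
For Rademacher codes, $d(\mathcal T_k)\asymp d(\mathcal B_{k,L})\asymp k^2$.
\end{theorem}

\begin{proof}
The mean of $x_uz_wXY$ is the number of walks $u\to b\to w$. Its variance is $O(k^2)$ by hypercontractivity, so averaging over $O(k^2)$ blocks suffices.

For the lower bound, omit the normalization by $s$ and multiply the last two components of a tuple by the known signs $u$ and $w$. This gives two sums $S,S'$ of $k+1$ signs, which either share the term $v$ or are independent. The likelihood ratio is $1+\E[v\mid S]\,\E[v\mid S']=1+SS'/(k+1)^2$. So the $\chi^2$ divergence is $(k+1)^{-2}$, and \eqref{lb} applies.
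\end{proof}

\subsection{Heavy-Tailed Codes}

\begin{theorem}[Capacity with One Composable Pair]\label{one}
For every $\alpha$-code, $d(\mathcal T_k)\asymp\min\{k^2,(K^2s)^{\alpha/\beta}\}$. Explicitly,
\[
d(\mathcal T_k)\asymp
\begin{cases}
(k\log k)^{(1+2\alpha)/(1+\alpha)} & 0<\alpha<2,\\
k^{5/3}\log^2k & \alpha=2,\\
(k^{5/2}\log^2k)^{\alpha/(1+\alpha)} & 2<\alpha<4,\\
k^2 & \alpha\ge4 .
\end{cases}
\]
For $\alpha<4$, composition by division attains this order.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Here $p=p_{ab}$ and $q=q_{ab}$, with $a=u/s$ and $b=w/s$. By Theorem \ref{reduce}, it remains to bound $\Delta(\kappa_{ab}\mid q_{ab})$, and we may assume $|b|\le|a|\le1$. Split $\kappa_{ab}$ at $|v|=V$, where $V>0$ is arbitrary. The part with $|v|>V$ has $L^1$ norm $O(V^{-\alpha})$. For the other part, \eqref{gamma} gives $\|\delta_h\|^2\lesssim1/(\lambda\rho(h))$, so
\[
\E_v\big[\|\delta_{bv}\|^2;\,|bv|>1,\ |v|\le V\big]\lesssim\lambda^{-1}|b|^\alpha\cdot|b|V .
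\]
By \eqref{schur} and $\lambda s^\alpha=K$,
\[
\Delta(\kappa_{ab}\mid q_{ab})\lesssim V^{-\alpha}+\frac{|u|^\alpha|w|^\beta V}{K^2s}.
\]
Choosing $V$ to balance the terms gives the bound $(K^2s)^{-\alpha/\beta}|u|^{\alpha^2/\beta}|w|^\alpha$. Since $|w|\le|u|$, we have $|u|^{\alpha^2/\beta}|w|^\alpha\le|uw|^r$ with $r=(\alpha+\alpha^2/\beta)/2$. As $r<\alpha$, this has finite mean. Thus $\E\Delta(p-q\mid q)\lesssim k^{-2}+(K^2s)^{-\alpha/\beta}$, and \eqref{lb} applies.

\emph{Upper bound for $\alpha<4$.} Take $A=1$, $T=B(K^2s)^{1/\beta}$ and $\eps=C_1s/T$. The constant $B$ is chosen last, and for large $k$ the other constants do not depend on it. Since $\alpha<4$, the ratio $T/s$ lies between two fixed positive powers of $k$. By Theorem \ref{noise}(1) with $N$ large, a sum of at most $k$ independent products of two entries exceeds $T/8$ in absolute value with probability $O(KT^{-\alpha})$.

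Suppose that $u\to v\to w$. The remainders $X-x_uy_v$ and $Y-y_vz_w$ are such sums, and they are independent of $(x_u,y_v,z_w)$. With probability at least $1/2$, both are $O(s)$. If also $x_u,z_w>1$ and $y_v>2T$, the block is a hit for a suitable $C_1$. So the hit probability is at least $cT^{-\alpha}$.

Now let $(u,w)$ be negative. Put $\xi=x_ay_b$ if the graph contains a path $a\to b\to c$, and $\xi=0$ otherwise. By Theorems \ref{false} and \ref{code}, a hit with $|\xi|>T/8$ has probability $O(\eps^{1/2}T^{-\alpha}\log T)=o(T^{-\alpha})$.

To count the other hits, let $X'=X-\xi$. Its $y$-entries belong to vertices with no outgoing edge, so they occur in neither $Y$ nor $\xi$. Condition on all the remaining entries. Then $X'$ is a mixture of centered Gaussians whose law depends only on $x$. A hit requires $|Y|>T$ and $|X-t|\le\eps|t|$, where $t=x_uY/z_w$ and $|t|\ge T/2$. If $|\xi|\le T/8$, this confines $X'$ to an interval of length $2\eps|t|$ at distance at least $|t|/2$ from zero. By monotonicity of the density, the interval has probability at most $8\eps\Pr(|X'|>T/8\mid x)$. Since $Y$ is independent of $x$, these hits have total probability
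\[
O(\eps K^2T^{-2\alpha})=O(B^{-\beta}T^{-\alpha}).
\]
For large $B$, Section \ref{division} applies with $\pi\asymp T^{-\alpha}$.

\emph{Upper bound for $\alpha\ge4$.} Average $\operatorname{sgn}(x_uz_w)XY$ over the blocks. A path $a\to b\to c$ contributes the integrable term $\operatorname{sgn}(x_uz_w)x_ay_b^2z_c$, whose law does not depend on $k$. Its mean is a positive constant if $(u,w)=(a,c)$, and zero otherwise. The other terms of $XY$ are distinct multilinear monomials, so together they contribute mean zero and variance $O(k^2)$. By the law of large numbers and Chebyshev's inequality, $O(k^2)$ blocks suffice.
\end{proof}

\section{Edge Composition: Bounded Degree}

General graphs are harder for two reasons. Other paths also make $X$ and $Y$ large together, and other neighbors of the middle vertex disturb the ratio $X/Y$. The decoder responds by using only blocks in which $x_u$ and $z_w$ are large. We show that the resulting exponent is optimal.

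\subsection{Upper Bound}

\begin{theorem}[Bounded-Degree Decoder]
Let $\alpha<1$ and fix $0<\theta<1$. Composition by division gives
\[
d(\mathcal B_{k,L})\lesssim(k\log k)^{1+2\alpha/(\theta+\alpha)}.
\]
In particular, $d(\mathcal B_{k,L})\le k^{(1+3\alpha)/(1+\alpha)+o(1)}$.
\end{theorem}

\begin{proof}
Take $A=BK^{1/(\theta+\alpha)}$, $T=As$ and $\eps=C_1/A$, with $B$ again chosen last. For large $k$ we have $A\le s$ and $A^\alpha\le k$.

Suppose that $u\to v\to w$. Condition on values $x_u,z_w\in(A,2A)$ and $y_v\in(2s,4s)$, an event of probability $\gtrsim A^{-2\alpha}/K$. At most $2L$ terms of $X-x_uy_v$ contain $x_u$ or $y_v$, and each is an unconditioned entry times a number at most $4s$. The other terms are products of two unconditioned entries. Since $\min(1,|\cdot|)$ is subadditive and $\alpha<1$, Theorem \ref{code} gives
\[
\Pr(|X-x_uy_v|>C_0s)\lesssim LC_0^{-\alpha}+k(C_0s)^{-\alpha}\log(eC_0s).
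\]
The probability is below $1/4$ for a large constant $C_0$, and the same holds for $Y-y_vz_w$. Both main terms exceed $2As$. So for a suitable $C_1$, the hit probability is at least $cA^{-2\alpha}/K$.

For a negative query, apply Theorem \ref{false} to $x_u,z_w,Y$ with thresholds $A,A,T$. Writing $\sigma(\cdot)$ for the scale of an entry, the hit probability is at most a constant times
\[
\eps^\theta\sum_{(b,c)\in\boldsymbol E}\E\Big[\min\Big(1,\frac{\sigma(x_u)}A\Big)\min\Big(1,\frac{\sigma(z_w)}A\Big)\min\Big(1,\frac{\sigma(y_b)\sigma(z_c)}T\Big)\Big].
\]
When $c\ne w$, the three factors are independent. For the at most $L$ edges with $c=w$, drop the middle factor. The total is
\[
\lesssim A^{-\theta}(kA^{-2\alpha}+LA^{-\alpha})\,T^{-\alpha}\log T\lesssim A^{-\theta-3\alpha}=B^{-\theta-\alpha}A^{-2\alpha}/K .
\]
For large $B$, Section \ref{division} applies with $\pi\asymp A^{-2\alpha}/K$.
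\end{proof}

\subsection{Lower Bound}

\begin{theorem}[Bounded-Degree Lower Bound]
For every $\alpha$-code and every $L\ge2$,
\[
d(\mathcal B_{k,L})\gtrsim k^{\min\{2,\,(1+3\alpha)/(1+\alpha)\}}\big/\log^5k .
\]
\end{theorem}

\begin{proof}
\emph{The two graphs.} The positive graph has the edges $u\to v$, $u'\to v$, $v\to w$ and $v\to w'$. In the negative graph, the last two edges leave a new vertex $v'$. Both graphs also contain $k$ disjoint paths of length two and $4k$ unrelated edges. The first class consists of the edges into $v$, the first edge of each of the $k$ paths, and half of the unrelated edges.

Put $a=(u+u')/s$ and $b=(w+w')/s$. Let $\mu$ be the density of $s^{-1}(\xi_0\xi_1,\xi_0\xi_2)$ for independent entries $\xi_j$, and let $\Lambda=\mu^{*k}*(f\otimes f)$. With $\E'$ denoting the average over $u'$ and $w'$,
\[
p=\Lambda*\E'p_{ab},\qquad q=\Lambda*\E'q_{ab}.
\]
By convexity and Theorem \ref{reduce}, up to a term $O(k^{-2})$ we need only bound the mean of $\Delta(\Lambda*\E'\kappa_{ab}\mid q)$.

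Write $\E'\kappa_{ab}=\int\delta_{h_1}\otimes\delta_{h_2}\,d\Pi(h)$. Here $\Pi$ is the law of $(av,bv)$ given $(u,w)$, restricted to the event $|a|,|b|\le1<|av|,|bv|$. Define
\[
\bar a=\E'[|a|^\alpha;|a|\le1],\qquad\bar b=\E'[|b|^\alpha;|b|\le1].
\]
These are independent, with means $\lesssim s^{-\alpha}\log k\le1/k$. The marginals of $\Pi$ have densities $\lesssim\bar a|h_1|^{-\beta}$ and $\lesssim\bar b|h_2|^{-\beta}$.

\emph{Discarding rare events.} Removing a part of $\Pi$ costs a constant times its mass. If $|u|>s$ or $|w|>s$, remove all of $\Pi$. Its mass is $\lesssim\min(\bar a,\bar b)$, so the expected cost is $O(k^{-2})$.

Otherwise, cut $\Pi$ into boxes $R_j<|h_j|\le2R_j$ with $R_1,R_2\in\{1,2,4,\dots\}$. Put $t=\min(R_1,R_2)$ and $M=k^{1/\beta}$. Remove the boxes with $\max(R_1,R_2)>k^{2/\alpha}$. They require $|v|>k^{2/\alpha}$ and cost $O(k^{-2})$. Also remove the boxes with $\min(t,|u|,|w|)>M$. They require $|v|>M/\sqrt{|ab|}$, so their expected mass is
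\begin{equation}\label{discard}
\lesssim(Ms)^{-\alpha}\big(\E[|u+u'|^{\alpha/2};|u|>M]\big)^2\lesssim M^{-2\alpha}/k=k^{-(1+3\alpha)/\beta}.
\end{equation}
Let $\kappa$ be the integral of $\delta_{h_1}\otimes\delta_{h_2}$ over the remaining $O(\log^2k)$ boxes. Note that $\int\kappa=0$.

\emph{Hiding among the other paths.} We use the averaging argument of Dembo, Kagan and Shepp \cite{DKS}. Let $\zeta_0,\dots,\zeta_k$ be iid with density $\mu$, and let $S$ be their sum. By symmetry,
\[
\frac{\mu^{*k}*\kappa}{\mu^{*(k+1)}}(S)=\E\Big[\frac1{k+1}\sum_{j=0}^k\frac\kappa\mu(\zeta_j)\ \Big|\ S\Big].
\]
The summands are independent and centered. Jensen's inequality, followed by convolution with $f\otimes f$, gives $\Delta(\Lambda*\kappa\mid\Lambda*\mu)\le k^{-1}\int\kappa^2/\mu$.

We next replace $\Lambda*\mu$ by $q$. Let $\mu_0$ be the restriction of $\mu$ to $[-1,1]^2$, which has mass at least $3/4$. Except with probability $e^{-ck}$, at least half of the $\zeta_j$ lie in this square. The indicator of that event is at most $\frac2{k+1}\sum_j1\{\zeta_j\in[-1,1]^2\}$. So $\mu^{*(k+1)}\le2\mu^{*k}*\mu_0$, up to a remainder of mass $e^{-ck}$. Since $|u|,|w|\le s$, Theorem \ref{noise}(4) gives
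\[
\mu_0*(f\otimes f)\lesssim(f\otimes f)*(f\otimes f)\lesssim(f\otimes f)*\E'q_{ab}.
\]
Thus $\Lambda*\mu\lesssim q$ up to a remainder of the same mass, and \eqref{dom} yields
\begin{equation}\label{crowd}
\Delta(\Lambda*\kappa\mid q)\lesssim\frac1k\int\frac{\kappa^2}\mu+e^{-ck}.
\end{equation}
For $|y|\le|x|$, restricting to $\xi_0/s\in[\jp y,2\jp y]$ shows that
\[
\mu(x,y)\gtrsim(s\jp y)^{-\alpha}\,\jp y^{-2}\,(\jp x/\jp y)^{-\beta}=s^{-\alpha}\jp x^{-\beta}\jp y^{-1}.
\]
Hence $1/\mu\lesssim s^\alpha\omega$, where $\omega(x,y)=\jp x^\beta\jp y+\jp x\jp y^\beta$.

\emph{One box.} Let $\Pi'$ be the restriction of $\Pi$ to a remaining box. Its mass is $\lesssim\min(\bar aR_1^{-\alpha},\bar bR_2^{-\alpha})$, and its first marginal has density $\lesssim\bar aR_1^{-\beta}$. Given $u'$ and $v$, the density of $bv$ at $h_2$ is $|z|g(z-w)/|h_2|$ with $z=sh_2/v$. This is $\lesssim\jp w/R_2$, so $\Pi'$ has joint density $\lesssim\bar aR_1^{-\beta}\jp w/R_2$. Let
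\[
J=\iint\rho(h_1-h_1')\rho(h_2-h_2')\,d\Pi'(h')\,d\Pi'(h).
\]
Bounding the inner integral by either density estimate gives
\[
J\lesssim\bar bR_2^{-\alpha}\cdot\bar aR_1^{-\beta}\min(1,\jp w/R_2)=\bar a\bar b\,(R_1R_2)^{-\beta}\min(R_2,\jp w).
\]
The same bound holds with $\min(R_1,\jp u)$. As the box was not removed, we conclude that $J\lesssim\bar a\bar b(R_1R_2)^{-\beta}\min(t,M)$.

For $R<|h|,|h'|\le2R$ with $R\ge1$, and for $r\in\{1,\beta\}$, we have
\begin{equation}\label{kernel}
\int f_hf_{h'}\jp x^r\,dx\lesssim R^r\rho(h-h').
\end{equation}
On $|x|\le4R$ this follows from \eqref{rho}. The rest of the integral is $\lesssim\int_{4R}^\infty\rho(x)^2x^r\,dx\lesssim R^{r+1}\rho(R)^2\lesssim R^r\rho(4R)$, and $|h-h'|\le4R$.

Expand $\delta_{h_1}\otimes\delta_{h_2}$ into four terms, integrate each against $\Pi'$, and take squared norms in $L^2(\omega)$. By \eqref{kernel}, the term $f_{h_1}\otimes f_{h_2}$ gives
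\[
\lesssim(R_1^\beta R_2+R_1R_2^\beta)J\lesssim\bar a\bar b\,t^{-\alpha}\min(t,M)\le\bar a\bar b\max(1,M^{1-\alpha}).
\]
Since $\int f^2\jp y^\beta dy\lesssim1$, the term $f_{h_1}\otimes f$ gives $\lesssim R_1^\beta\iint\rho(h_1-h_1')\,d\Pi'd\Pi'\lesssim\bar a\bar b$. The term $f\otimes f_{h_2}$ is symmetric. The term $f\otimes f$ gives a constant times the squared mass, which is also $\lesssim\bar a\bar b$.

\emph{Conclusion.} Sum over the boxes by the triangle inequality, and average over $(u,w)$. Since $s^\alpha\ge K$, the main term of \eqref{crowd} has mean
\[
\lesssim\frac{s^\alpha}k\,\log^4k\,(s^{-\alpha}\log k)^2\max(1,M^{1-\alpha})
\le\log^5k\cdot\max\big(k^{-2},k^{-(1+3\alpha)/\beta}\big).
\]
Together with \eqref{discard} and \eqref{lb}, this proves the theorem.
\end{proof}

\section{Memory and Capacity Summary}

The table lists the exponent $r$ for which an embedding of $D$ numbers has capacity $D^{r+o(1)}$. The first row is Qiu's estimate. The other rows are proved above, with $D=d$.

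\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Scheme & One composable pair & Bounded degree\\ \hline
Tensor/spherical \cite{Q1} & $3/4$ & \\
Hadamard/Rademacher & $1/2$ & $1/2$\\
Hadamard, $\alpha\ge4$ & $1/2$ & at most $1/2$\\
Hadamard, $2\le\alpha<4$ & $2(1+\alpha)/(5\alpha)$ & at most $1/2$\\
Hadamard, $1\le\alpha<2$ & $(1+\alpha)/(1+2\alpha)$ & at most $1/2$\\
Hadamard, $\alpha<1$ & $(1+\alpha)/(1+2\alpha)$ & $(1+\alpha)/(1+3\alpha)$
\end{tabular}
\end{center}

For Cauchy codes, Theorem \ref{one} gives the exact order $d^{2/3}/\log d$ with one composable pair.

The gain does not rely on infinite precision. For fixed $\alpha$, the parameters $d$, $T$, $A$ and $1/\eps$ are polynomial in $k$. With probability $1-o(1)$, all entries of $G$ and of the queried codes are at most $k^{O(1)}$ in absolute value. Rounding them to multiples of $\eps^2$ perturbs the thresholds and the tolerance of a hit by factors $1+o(1)$, which changes only constants in the proofs. The decoder therefore needs $O(\log k)$ bits per stored number, and the exponents it attains are the same when memory is counted in bits.

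\section{Discussion}

The capacity $\sqrt d$ depends on the vertex code as well as on the Hadamard product. With the same binding and iid entries, sufficiently heavy tails give directed edges and composition with capacity $d^{1-\eps}$ for any fixed $\eps>0$. Our lower bounds show where a polynomial gain begins: below $\alpha=4$ on Qiu's test graph, and below $\alpha=1$ on general bounded-degree graphs. The gap between these thresholds also shows that a test graph with one composable pair can overstate the capacity polynomially.

These results have three limits. First, division is not multilinear, so they do not contradict Qiu's statements about multilinear operations. Second, the vector of quotients answers edge queries on the composed graph, but it is not itself a bind-and-sum embedding, and we have not determined the capacity for longer walks. Third, the lower bounds do not apply to a decoder that reads the entire codebook, whose task is one of sparse recovery.

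\end{document}
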